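# A short proof of the confidence band for persistent homology of density filtration on unions of balls

Claude

*Autonomous unpublished manuscript*

Shin [2016] obtained a confidence band for the persistent homology of a smoothed density, using a filtration by balls centered at the data. His main theorem (Theorem 3 there) bounds the bottleneck error by a sampling error plus a computable oscillation term. His proof, the only one I know, interleaves two families of sets level by level. This note observes that the whole filtration is the upper level set filtration of one explicit step function. The theorem then becomes a triangle inequality, with the same constants. The only outside result needed is a special case of the stability theorem that Shin also cites. The density is assumed bounded with bounded support, and the kernel bounded, nonnegative and supported in the unit ball. Signed kernels are also covered whenever the smoothed density is nonnegative, which Shin's proof tacitly requires.

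Section 1 recalls the setting and the earlier arguments. Section 2 gives the proof and deduces the band, assuming as Shin does that a valid sup-norm quantile is available. The same function gives a direct proof of the consistency theorem of Bobrowski et al. [2017], under the regularity conditions in Shin's summary of it. Three examples then explain where the report cannot be taken literally: its band need not have exact level, its corollary on Rips complexes is false, and a sign condition is necessary.

## 1 Summary of Shin [2016]

### 1.1 Notation and Assumptions

Let $X_1,\dots,X_n$ be independent draws from a density $p$ on $\mathbb R^d$, and let $B_r(x)$ denote a closed ball. Put

$$
\widehat p_r(x):=\frac{1}{nr^dC_K}\sum_{i=1}^nK\Big(\frac{x-X_i}{r}\Big),\qquad C_K:=\int K,\qquad p_r:=\mathbb E\,\widehat p_r,
$$

$$
\widehat c_s:=\max_i\sup_{x\in B_s(X_i)}|\widehat p_r(x)-\widehat p_r(X_i)|.
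$$

The estimator $\widetilde{\mathrm{PH}}_*(p)$ is the persistence diagram of the filtration

$$
\widetilde D_L:=\bigcup_{i:\ \widehat p_r(X_i)\ge L}B_r(X_i)\quad(L>0),\qquad \widetilde D_L:=\mathbb R^d\quad(L\le0).\tag{1}
$$

For a function $f$, write $\mathrm{PH}_*(f)$ for the diagram of the sets $\{f\ge L\}$, $L\in\mathbb R$. Homology is singular, with coefficients in a field. The bottleneck distance $d_B$ is maximized over all degrees.

**Assumption 1.** *The density $p$ has bounded support, and $p_{\max}:=\sup p<\infty$.*

**Assumption 2.** *The kernel $K$ is measurable and vanishes outside $B_1(0)$, with $0\le K\le1$ and $C_K>0$.*

These follow from Shin's assumptions, except for $K\ge0$. That condition appears in Bobrowski et al. [2017] but is omitted in Shin's summary. His proof does use its consequence $p_r\ge0$, when it identifies the level sets of $p_r$ at negative levels with $\mathbb R^d$. Remark 5 and Example 3 deal with signed kernels.

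#### 1.1.1 Key results

The report contains three theorems.

* Its Theorem 2 is the consistency theorem of Bobrowski et al. The proof applies a level set approximation lemma at every level of a grid, and then uses a stability theorem for weakly interleaved filtrations.
* Its Theorem 3 is inequality (3) below. The proof establishes two families of inclusions between (1) and the level sets of $p_r$. Each needs a case distinction on the level and a chain of implications.
* Its Theorem 4 turns (3) into a band, following the sup-norm method of Fasy et al. [2014].

Related results are announced in Shin and Rinaldo [2017].

All of this work rests on the stability of persistence diagrams. I need only the version for functions, which goes back to Cohen-Steiner et al. [2007]. Call $f$ *q-tame* if $H_k(\{f\ge L\})\to H_k(\{f\ge L'\})$ has finite rank for all $k$ and all $L'<L$.

**Theorem 1** (Chazal et al. [2009, 2016]). *If $f$ and $g$ are q-tame real functions on a topological space, not necessarily continuous, then their diagrams are defined and*

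$$
d_B\big(\mathrm{PH}_*(f),\mathrm{PH}_*(g)\big)\le\|f-g\|_\infty .
$$

**Remark 2.** The report takes for granted that its diagrams exist. Here is the check. Each $\widetilde D_L$ is $\mathbb R^d$ or a finite union of balls, so it has finite-dimensional homology. The function $p_r$ has compact support, and it is uniformly continuous because it is the convolution of an integrable function with a bounded one. So for $L'<L$, the cubes of a fine grid that meet $\{p_r\ge L\}$ lie in $\{p_r\ge L'\}$. Their union contains finitely many cubes or all but finitely many, and so has finite-dimensional homology. Thus $p_r$ is q-tame.

## 2 How to get the confidence band from one function

Raise each ball to the estimated density at its center, and take the upper envelope:

$$
g(x):=\max_{1\le i\le n}\ \widehat p_r(X_i)\,\mathbf 1\{x\in B_r(X_i)\}.
$$

This function is nonnegative, and a finite maximum reaches a level exactly when one of its terms does. Therefore

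$$
\{g\ge L\}=\widetilde D_L\quad\text{for every }L\in\mathbb R.\tag{2}
$$

**Theorem 3.** *Under Assumptions 1 and 2, for every sample and every $r>0$,*

$$
d_B\big(\widetilde{\mathrm{PH}}_*(p),\mathrm{PH}_*(p_r)\big)\le\|\widehat p_r-p_r\|_\infty+\widehat c_r.\tag{3}
$$

*Proof.* If $x$ lies in one of the balls, then $g(x)=\widehat p_r(X_i)$ for some $X_i$ within distance $r$ of $x$. Otherwise $g(x)=0=\widehat p_r(x)$. Hence $\|g-\widehat p_r\|_\infty\le\widehat c_r$. By (2) and Theorem 1,

$$
d_B\big(\widetilde{\mathrm{PH}}_*(p),\mathrm{PH}_*(p_r)\big)\le\|g-p_r\|_\infty\le\widehat c_r+\|\widehat p_r-p_r\|_\infty.\qquad\Box
$$

The two facts used about $\widehat p_r$, that it vanishes off the balls and stays within $\widehat c_r$ of its central value on each, are also Shin's. The saving comes from (2), which leaves no shifted levels to track and no inclusions to verify. The device behind (2) is classical: $g$ is a flat dilation in the sense of mathematical morphology, and such dilations commute with thresholding [Serra, 1982]. Skraba and Wang [2012] note a simplicial counterpart, the lower-star filtration of the Čech complex.

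**Theorem 4.** *Let Assumptions 1 and 2 hold and fix $r$. If $\widehat C_\alpha$ satisfies $\mathbb P(\sqrt n\,\|\widehat p_r-p_r\|_\infty>\widehat C_\alpha)\to\alpha$, then*

$$
\limsup_{n\to\infty}\ \mathbb P\Big(d_B\big(\widetilde{\mathrm{PH}}_*(p),\mathrm{PH}_*(p_r)\big)>\widehat C_\alpha/\sqrt n+\widehat c_r\Big)\le\alpha.\tag{4}
$$

*Proof.* By (3), the event in (4) implies $\sqrt n\,\|\widehat p_r-p_r\|_\infty>\widehat C_\alpha$. $\Box$

The hypothesis on $\widehat C_\alpha$ is the one Shin takes from the bootstrap. He writes the conclusion as convergence to $\alpha$. His argument gives (4), and Example 1 shows that convergence to $\alpha$ can fail.

**Remark 5.** The proof of Theorem 3 also gives the following.

1. Tameness and $\varepsilon$-regularity of $p$ are unnecessary, as is Shin's assumption that the support of $K$ is the whole ball.
2. In (3) and (4), $\widehat c_r$ can be replaced by the statistic $\|g-\widehat p_r\|_\infty$, which is never larger.
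3. Any bandwidth $h\le r$ can be used with balls of radius $r$, as in Shin's Remark 6, since $\widehat p_h$ still vanishes off the balls.
4. An integrable $K$ may take negative values, provided $p_r\ge0$. Define $g$ using the positive part $(\widehat p_r)_+$, so that (2) still holds. Since $t\mapsto t_+$ is 1-Lipschitz, we have $\|g-(\widehat p_r)_+\|_\infty\le\widehat c_r$ and $\|(\widehat p_r)_+-p_r\|_\infty\le\|\widehat p_r-p_r\|_\infty$. This gives (3).

### 2.1 Consistency

The function $g$ also removes the level set lemma and the weak interleaving from the report's Theorem 2. Fix $\varepsilon>0$, and let $\widehat{\mathrm{PH}}{}^{\varepsilon}_*(p)$ be the diagram of (1) restricted to the levels in $2\varepsilon\mathbb Z$. I keep the convention of (1) at levels $L\le0$. Some such convention is needed, since otherwise two distant bumps would give the estimator two infinite bars in degree zero, while $\mathrm{PH}_0(p)$ has one.

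**Assumption 3.** *The density $p$ is q-tame, and $\partial\{p\ge t\}\cap\partial\{p\ge t+\varepsilon/2\}=\emptyset$ for every $t>0$.*

This follows from the report's assumptions that $p$ is tame and that every level is $\varepsilon$-regular, applied at the level $t+2\varepsilon$.

**Theorem 6.** *Let Assumptions 1–3 hold, with $r\to0$ and $nr^d\to\infty$. Put $s=\varepsilon/2$ and $\gamma=s^2C_K/(3p_{\max}+s)$. For all large $n$,*

$$
\mathbb P\Big(d_B\big(\widehat{\mathrm{PH}}{}^{\varepsilon}_*(p),\mathrm{PH}_*(p)\big)\le4\varepsilon\Big)\ge1-3ne^{-\gamma nr^d}.
$$

The earlier statement has the same exponent. It has $5\varepsilon$ in place of $4\varepsilon$, and an extra factor $\lceil p_{\max}/2\varepsilon\rceil$ in the failure probability. The concentration and covering estimates below are the standard ones, but they are now used once for all levels.

*Proof.* By (2), the estimator is the diagram of $2\varepsilon\lfloor g/2\varepsilon\rfloor$, a function within $2\varepsilon$ of $g$. By Theorem 1, it suffices to show that $\|g-p\|_\infty\le2\varepsilon$ with the stated probability.

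*Oscillation.* Let $m$ and $M$ be the limits of $\inf p$ and $\sup p$ over balls shrinking to a point $x$. If $m<t<t+\varepsilon/2<M$ for some $t$, then $x$ lies in both boundaries in Assumption 3. Hence $M-m\le\varepsilon/2$, and $p$ varies by less than $\varepsilon$ on a neighborhood of $x$. Since $p$ has bounded support, the Lebesgue number lemma gives, for large $n$,

$$
|p(x)-p(y)|\le\varepsilon\quad\text{whenever }\|x-y\|\le2r.\tag{5}
$$

*On the balls.* Condition on $X_i=y$, and replace the $i$th observation by an independent copy in the sum defining $\widehat p_r(y)$. For large $n$, this changes $\widehat p_r(y)$ by at most $1/(nr^dC_K)\le s$. The $n$ kernel values are now i.i.d. in $[0,1]$, with variance at most $p_{\max}C_Kr^d$. Bernstein's inequality gives

$$
\mathbb P\big(|\widehat p_r(X_i)-p_r(X_i)|>\varepsilon\big)\le2\exp\Big(-\frac{s^2C_Knr^d}{2p_{\max}+2s/3}\Big)\le2e^{-\gamma nr^d}.
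$$

For $x\in B_r(X_i)$, the number $p_r(X_i)$ is an average of values of $p$ on $B_{2r}(x)$, so it is within $\varepsilon$ of $p(x)$ by (5). Thus $|g-p|\le2\varepsilon$ on the union of the balls, except with probability at most $2ne^{-\gamma nr^d}$.

*Off the balls.* Here $g=0$, so it is enough that the balls cover $\{p>2\varepsilon\}$. Let $\theta=2^{-1/d}$ and take a maximal $(1-\theta)r$-separated subset $Z$ of $\{p>2\varepsilon\}$. It has $O(r^{-d})$ points, hence at most $n$ for large $n$. By (5), each ball $B_{\theta r}(z)$ with $z\in Z$ has probability at least

$$
\tfrac12\,\varepsilon\,\mathrm{vol}(B_1(0))\,r^d\ge sC_Kr^d\ge\gamma r^d.
$$

Except with probability at most $ne^{-\gamma nr^d}$, each of these balls contains an observation. Every point of $\{p>2\varepsilon\}$ is then within $(1-\theta)r+\theta r=r$ of the sample. $\Box$

### 2.2 Toy examples

The proofs above do not depend on these examples. Each example has $r=1$ and satisfies all the assumptions printed in Shin [2016]. In each, $\|\widehat p_1-p_1\|_\infty\to0$ almost surely, by the uniform law of large numbers for kernels that are Lipschitz or, on the line, of bounded variation. I take $0\le\widehat C_\alpha=o_{\mathbb P}(\sqrt n)$, as holds for the bootstrap quantile when $K$ is Lipschitz.

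**Example 1 (the level need not be exact).** Let $d=1$, $p(x)=(1-|x|)_+$ and $K(x)=(1-|x|)_+^2$. All the balls contain $0$, and $p_1$ is symmetric and log-concave. So each diagram is a single infinite bar, and

$$
d_B\big(\widetilde{\mathrm{PH}}_*(p),\mathrm{PH}_*(p_1)\big)=\big|\max_i\widehat p_1(X_i)-p_1(0)\big|\to0 .
$$

Using the observation nearest to $0$, we get $\liminf\widehat c_1\ge p_1(0)-p_1(1)=5/8$. The probability in (4) therefore tends to $0$.

**Example 2 (the Rips corollary fails).** Shin's Corollary 5 replaces the union of balls by the Rips complex on the same centers, with edges of length at most $2r$, and replaces $\widehat c_r$ by $\widehat c_{\sqrt2r}$. In the following example, that band fails with probability tending to $1$. It uses the familiar octahedral cycle of planar Rips complexes; see Chambers et al. [2010].

*The points.* Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors with sum zero. Put $b_j=0.95u_j$ and $a_j=-1.1u_j$. Let $\Lambda$ be the vertex set of the equilateral triangular tiling having $b_1b_2b_3$ as a tile. Every point of the plane is within $0.95$ of $\Lambda$.

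Among the six points $a_j,b_j$, we have $\|a_j-b_j\|=2.05$, and all other distances are below $1.91$. Any other $\lambda\in\Lambda$ has $\|\lambda\|\ge1.9$. It also has $\langle\lambda,a_j\rangle\le0$ for some $j$, and then $\|\lambda-a_j\|>2.1$. Hence

$$
\text{each }\lambda\in\Lambda\text{ is at distance at least }2.05\text{ from some }a_j.\tag{6}
$$

*The density and kernel.* Set

$$
\phi(x)=(1-\|x\|)_+,\qquad\psi(x)=\frac{\phi(x)}{\sum_{v\in\Lambda-b_1}\phi(x-v)},\qquad w(x)=(40-\|x\|)_+ .
$$

Then $\psi$ is Lipschitz, $0\le\psi\le1$, $\psi(0)=1$ and $\sum_{\lambda\in\Lambda}\psi(x-\lambda)=1$. Place mass $w(\lambda)$ at each $\lambda\in\Lambda$ and mass $1$ at each $a_j$. Spread each mass as a cone over a disc of radius $0.01$, and call the resulting function $q$. Since $w$ is 1-Lipschitz, $\|\psi*q-w\|_\infty\le1+3+0.01$.

Let $p=q/\int q$ and $K(x)=\big(\psi(x)+3\phi(x/\eta)\big)/4$. The density is a finite sum of cones with disjoint supports, so it is continuous and tame. For small $\eta>0$ we have $C_K<1$ and $\|4K*q-w\|_\infty\le5$. Put $\kappa=1/(4C_K\int q)$, so that $p_1=\kappa\cdot4K*q$. With probability tending to $1$, every disc contains an observation and $\|\widehat p_1/\kappa-w\|_\infty\le6$. On this event,

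$$
\widehat c_{\sqrt2}\le(12+\sqrt2)\kappa<14\kappa .
$$

*The spurious class.* Choose one observation near each $a_j$ and each $b_j$. These six span an octahedral 2-cycle at every level $0<L\le32\kappa$.

Let $A_j$ be the set of observations in the disc around $a_j$. Define a 2-cochain $\omega$ to be $1$ on the oriented triangles $[x_1,x_2,x_3]$ with $x_j\in A_j$, and $0$ on triangles not of this type. By (6), a tetrahedron with such a face has its fourth vertex in some $A_j$. It then has exactly two such faces, and they cancel in its boundary. So $\omega$ is a cocycle. It takes the value $\pm1$ on the octahedron, which therefore is not a boundary at any positive level.

The Rips diagram thus has a bar of length at least $32\kappa$ in degree 2. But $\mathrm{PH}_2(p_1)$ is empty, because inclusions between distinct levels of $p_1$ factor through open planar sets, which have $H_2=0$. The bottleneck distance is at least $16\kappa$. This exceeds $\widehat C_\alpha/\sqrt n+\widehat c_{\sqrt2}$ with probability tending to $1$.

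Valid guarantees for Rips complexes are known in other forms. Chazal et al. [2011] use a pair of scales, and Oudot and Waas [2026] use one scale with a sufficiently dense sample.

**Example 3 (a sign condition is needed).** Let $d=1$ and $\varphi(t)=\frac{35}{32}(1-t^2)_+^3$. For large $M$, take $p(x)=\varphi(x/M)/M$. Let $K(u)=u/2+1/(6M)$ for $0<|u|\le1$, with $K(0)=1$ and $K=0$ elsewhere. Then $C_K=1/(3M)$, and Taylor's formula gives, uniformly in $t$,

$$
Mp_1(Mt)=\varphi(t)-\varphi'(t)+O(1/M).
$$

So $p_1$ varies by $O(M^{-2})$ over distance $1$, and the right side of (3) is almost surely $O(M^{-2})$ for large $n$.

Since $\varphi-\varphi'$ is negative at $-1/2$, the number $m=-\min p_1$ is positive and of order $1/M$. The two unbounded components of $\{p_1\ge0\}$ merge only at level $-m$, whereas every finite bar of (1) dies at a nonnegative level. The left side of (3) is therefore at least $m/2$, and (3) fails for large $M$ and $n$.
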